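# A Speed Limit for Linearized Cadzow Iterations with Application to Mixed Alternating Projections

Claude

*Autonomous unpublished manuscript*

**Abstract:** Weighted Cadzow iterations for Hankel low-rank approximation are considered in their linearized form. The question is how fast they can converge if the matrix weights are chosen without knowledge of the signal. For $L\times K$ trajectory matrices, $N=L+K-1$, and any Hermitian positive-definite weights, the worst-case convergence factor over complex signals of rank $r<\min(L,K)$ is proved to be at least
$$1-\frac{2(L-r)(K-r)}{(N-2r+1)(N-2r)}.$$
For rank one, the bound is attained exactly by the binomial weights and their Möbius transforms. For every fixed rank, the binomial weights are asymptotically optimal on signals with suitably separated roots. The bound does not extend to mixed iterations. If $\min(L,K)>2r$, then $r+1$ pairs of ill-conditioned diagonal weights, applied in sufficiently long blocks, give an arbitrarily small factor per iteration for all signals of rank $r$.

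## 1. Introduction

**Problem.** Let a complex series $x=(x_0,\dots,x_{N-1})$ be a noisy observation of a signal of rank $r$. This means that the minimal linear recurrence of the signal has a characteristic polynomial $a$ of degree $r$ with nonzero roots, which we call the roots of the signal. Fix a window length $L$, put $K=N-L+1$, and assume throughout that $1\le r<L\le K$. The trajectory matrix $\mathcal T(x)=(x_{i+j})$ belongs to the space $\mathcal H$ of $L\times K$ Hankel matrices.

Matrix weights are Hermitian positive-definite matrices $\mathbf L$ and $\mathbf R$ of orders $L$ and $K$. They define the inner product on $\mathbb C^{L\times K}=\mathbb C^L\otimes\mathbb C^K$ for which $\|u\otimes v\|^2=(u^*\mathbf Lu)(v^*\mathbf Rv)$. The weighted Cadzow iteration [1–3] is
$$\mathbf X\mapsto\Pi_{\mathcal H}\Pi_{\mathcal M_r}\mathbf X,\tag{1}$$
where $\mathcal M_r$ is the set of matrices of rank at most $r$ and both projections are taken in this norm.

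Zvonarev and Golyandina [4] proposed to run (1) first with weights that give an accurate estimate and then with weights that give fast convergence. For the second stage they use identity matrices. Since only speed is required of the second pair, their scheme raises a question: *which weights are the fastest, and how fast are they?*

As in [4], we measure speed by the largest non-unit eigenvalue $\hat\lambda(a)$ of the linearization of (1) at the signal. We call $\hat\lambda(a)$ the convergence factor and $\gamma(a)=1-\hat\lambda(a)$ the gap. The signal is unknown, so the quantity to be maximized is
$$\Gamma_r(\mathbf L,\mathbf R)=\inf_a\gamma(a),\tag{2}$$
where the infimum is over all complex signals of rank $r$.

**Known results.** Matrix weights have mostly been designed for accuracy; see [2,3] and the review [5]. In ([4], Proposition 5), the convergence factor is shown to tend to one along a particular family of weights. Local convergence of alternating projections on manifolds is studied in [6], and the rank-one Cadzow method in [7].

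The binomial weights come from the identification of series with symmetric tensors [8]. They are known to minimize the number of complex critical points in rank-one approximation [9]. For rank one and diagonal weights, $\hat\lambda$ is related to the maximal correlations for sums of independent random variables [10,11]. In particular, Johnson ([11], Lemma 3.3) bounds the corresponding eigenvalue for a given distribution by testing it on a quadratic function. We are not aware of an earlier bound valid for all weights, or of a description of the fastest ones.

**Proposed approach.** We let one root of the signal run over the complex plane and use a second derivative as the test series, in analogy with Johnson's quadratic function. This bounds the gap by a ratio of area densities of polynomial curves. The total areas are the degrees of the curves and do not depend on the weights. This last step is the classical argument behind the Plücker formulas ([12], Chapter 2, Section 4).

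**Main results.** All results concern the linearized iterations. Put
$$\gamma_r^*=\frac{2(L-r)(K-r)}{(N-2r+1)(N-2r)}\le\frac12+\frac1{2(N-2r)}.\tag{3}$$
Theorem 1 states that $\Gamma_r\le\gamma_r^*$ for all weights. Thus, for long series, no weights and no window guarantee a factor noticeably below $1/2$. Theorem 2 determines all weights that attain the bound for $r=1$. For short windows, their gap is of order $L/N$, whereas the worst-case gap of the identity weights is $O(L^2/N^2)$. Theorem 3 and Corollary 1 solve the problem asymptotically for every fixed rank and separated roots. Theorem 4 shows that, for $L>2r$, mixing $r+1$ pairs of weights overcomes the bound.

**Paper's structure.** Section 2 describes the linearization, and Section 3 studies the binomial weights. Section 4 contains the bound for arbitrary weights and the results on its sharpness. Mixed iterations are considered in Section 5. Limitations are discussed in Section 6, and Section 7 summarizes the results.

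## 2. Linearized Cadzow Iterations

Put $m=L-1$, $n=K-1$ and $d=m+n=N-1$. We identify a series with its trajectory matrix, so that $\mathbb C^N=\mathcal H$ inherits the weighted norm. Its weight matrix is denoted by $\mathbf W$. The standard Euclidean norm of a vector, or of the coefficient vector of a polynomial, is denoted by $|\cdot|_2$.

It is convenient to regard $x\in\mathbb C^M$ as a linear functional on polynomials of degree less than $M$, with $x(t^k)=x_k$. Then $e_M(z)=(1,z,\dots,z^{M-1})$ is the evaluation at $z$, and $\mathcal T(x)$ is the bilinear form $(p,q)\mapsto x(pq)$. For a nonzero polynomial $a$ of degree at most $r$, let
$$\mathcal Z_M(a)=\{x\in\mathbb C^M:\ x(ap)=0\text{ whenever }\deg p<M-r\}.$$
This subspace has dimension $r$. The subspace $\mathcal Z_N(a^2)$ is defined in the same way with $2r$ in place of $r$.

The tangent subspace to $\mathcal M_r$ at a signal with characteristic polynomial $a$ is
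$$\mathcal N(a)=\mathcal Z_L(a)\otimes\mathbb C^K+\mathbb C^L\otimes\mathcal Z_K(a).$$
It consists of the forms that vanish on all pairs $(ap,aq)$. Hence $\mathcal H\cap\mathcal N(a)=\mathcal Z_N(a^2)$, as in ([4], Theorem 3).

The linearization of (1) is the operator $P_a=\Pi_{\mathcal H}\Pi_{\mathcal N(a)}$ on $\mathcal H$. It is self-adjoint, satisfies $0\preceq P_a\preceq I$, and has fixed subspace $\mathcal Z_N(a^2)$. Thus $\hat\lambda(a)$ is its $(2r+1)$-th largest eigenvalue, and
$$\gamma(a)=\min_{h\in\mathcal H\setminus\mathcal Z_N(a^2)}\frac{\operatorname{dist}^2(h,\mathcal N(a))}{\operatorname{dist}^2(h,\mathcal Z_N(a^2))}.\tag{4}$$
The operator $P_a$ is defined for every nonzero $a$ of degree at most $r$ and depends continuously on $a$. The infimum in (2) may therefore be taken over all such $a$.

**Lemma 1.** *Let $\mathbf L=\operatorname{diag}(\ell_i)$ and $\mathbf R=\operatorname{diag}(\rho_j)$.*

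1. *For $\sigma\in\mathbb C\setminus\{0\}$, the gap of the weights $\ell_i|\sigma|^{2i}$, $\rho_j|\sigma|^{2j}$ at the roots $z_1,\dots,z_r$ equals the gap of the weights $\ell_i$, $\rho_j$ at the roots $\sigma z_1,\dots,\sigma z_r$.*
2. *Let $p,q\ge0$, $p+q=r$, and $B=\{(i,j):p\le i\le m-q,\ p\le j\le n-q\}$. Then*
$$\gamma(t^p)=\min_{2p\le s\le d-2q}\ \frac{\sum_{i+j=s,\ (i,j)\in B}\ell_i\rho_j}{\sum_{i+j=s}\ell_i\rho_j}.$$

**Proof.** For item 1, multiplication of the $(i,j)$-th entry by $\sigma^{i+j}$ is an isometry between the two norms. It preserves $\mathcal H$ and multiplies the roots by $\sigma$.

For item 2, $\mathcal N(t^p)$ consists of the matrices vanishing on $B$, and $\mathcal Z_N(t^{2p})$ of the series vanishing for $2p\le s\le d-2q$. Both quadratic forms in (4) are therefore diagonal. □

## 3. Binomial Weights

### 3.1. Signals of Rank One

**Definition 1.** *Weights are of binomial type if*
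$$\|e_L(z)\|^2=c_1\Phi(z)^m,\qquad\|e_K(z)\|^2=c_2\Phi(z)^n,$$
*where $c_1,c_2>0$ and $\Phi(z)$ is the squared norm of $(1,z)$ for some Hermitian inner product on $\mathbb C^2$.*

The entries of $\mathbf L$ and $\mathbf R$ are the coefficients of these polynomials in $\bar z$ and $z$. The choice $\Phi=1+|z|^2$ gives *the binomial weights*
$$\mathbf L=\operatorname{diag}\binom mi_{i=0}^m,\qquad\mathbf R=\operatorname{diag}\binom nj_{j=0}^n.\tag{5}$$
Up to scalar factors, the other weights of binomial type are obtained from (5) by a linear change of coordinates in $\mathbb C^2$, that is, by a Möbius transformation of $z$.

**Proposition 1.** *Let $r=1$ and let the weights be of binomial type. For every $z$, the eigenvalues of $P_{t-z}$ are*
$$\lambda_0=1,\qquad\lambda_j=\frac{\binom mj+\binom nj}{\binom dj},\quad1\le j\le d.$$
*In particular, $\gamma(t-z)=1-\lambda_2=\gamma_1^*$.*

**Proof.** We may take $c_1=c_2=1$. The linear map $e_L(z)\mapsto(1,z)^{\otimes m}$ is an isometry of $\mathbb C^L$ onto the symmetric tensors of order $m$, and likewise for $\mathbb C^K$. The space $\mathcal H$ becomes the space of symmetric tensors of order $d$.

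Choose an orthonormal basis $\xi,\eta$ of $\mathbb C^2$ with $\xi$ proportional to $(1,z)$. The words of length $d$ in the letters $\xi,\eta$ form an orthonormal basis of $(\mathbb C^2)^{\otimes d}$. Let $f_j$ be the normalized sum of the $\binom dj$ words with $j$ letters $\eta$. Then $f_0,\dots,f_d$ is an orthonormal basis of $\mathcal H$.

The projector $\Pi_{\mathcal N(t-z)}$ keeps the words whose first $m$ letters or last $n$ letters all equal $\xi$, and it deletes the others. Hence $f_j$ is an eigenvector of $P_{t-z}$, and its eigenvalue is the fraction $\lambda_j$ of kept words. Finally, $\lambda_1=1$, the sequence $\lambda_j$ is non-increasing, and $1-\lambda_2=2mn/(d(d-1))$. □

**Remark 1.** Although the weights (5) are ill-conditioned, for $|z|=1$ their rate is also visible without weights: $P_{t-z}$ contracts the seminorm $\max_k|h_{k+2}-2zh_{k+1}+z^2h_k|$ by the factor $\lambda_2$.

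By modulation, it suffices to take $z=1$. Regard $h$ as the function $h_{\epsilon_1+\dots+\epsilon_d}$ on $\{0,1\}^d$, and let $E_J$ average over the coordinates in $J$. Then $P_{t-1}$ is the mean of $E_J+E_{J^c}-E_{\{1,\dots,d\}}$ over $|J|=m$. The mixed difference in the first two coordinates commutes with $E_J$ if $J\cap\{1,2\}=\emptyset$ and annihilates it otherwise. The surviving averages have total weight $\lambda_2$.

For comparison, consider the weights used in the fast stage of [4].

**Proposition 2.** *Let $r=1$, $L\ge3$, and let both weights be identity matrices. Then $\Gamma_1\le1/3$, and*
$$\gamma(t-z)\le5\,\frac{L^2-1}{K^2-4}\qquad\text{for }|z|=1.$$

**Proof.** The first bound is item 2 of Lemma 1 with $p=1$ and $s=2$.

For the second, we may take $z=1$. Let $X$ and $Y$ be independent and uniform on $\{0,\dots,m\}-m/2$ and $\{0,\dots,n\}-n/2$. Substitute $h_k=(k-d/2)^2$ into (4). The quotient equals
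$$\frac{4\,\mathsf EX^2\,\mathsf EY^2}{\operatorname{Var}\big((X+Y)^2\big)}\le\frac{4\,\mathsf EX^2\,\mathsf EY^2}{\operatorname{Var}(Y^2)}.$$
It remains to use $\mathsf EX^2=(L^2-1)/12$, $\mathsf EY^2=(K^2-1)/12$ and $\operatorname{Var}(Y^2)=(K^2-1)(K^2-4)/180$. □

For example, if $N=40$ and $L=20$, the binomial weights give $\hat\lambda=19/39$ for every signal of rank one. The worst-case factor of the identity weights is at least $2/3$. If $N=1000$ and $L=20$, the binomial gap exceeds $0.037$, while the identity weights have a gap below $0.0021$ for every undamped signal of rank one.

### 3.2. Signals with Separated Roots

We say that the roots $z_1,\dots,z_r$ are *$\delta$-separated* if their chordal distances satisfy
$$\frac{|z_k-z_l|}{\sqrt{(1+|z_k|^2)(1+|z_l|^2)}}>\delta,\qquad k\ne l.$$
Let $\Gamma_{r,\delta}$ denote the infimum (2) restricted to such signals.

**Proposition 3.** *For the weights (5), $\ \Gamma_{r,\delta}\ge\gamma_1^*-4(r-1)e^{-m\delta^2/4}$.*

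**Proof.** Put $\varepsilon=(r-1)e^{-m\delta^2/4}$. We may assume $\varepsilon<1$. Let $\xi_k,\eta_k$ be the basis from the proof of Proposition 1 for the root $z_k$, and let $P_k$ be the operator $P_{t-z_k}$ of the rank-one problem. Separation means that $|\langle\xi_k,\xi_l\rangle|=|\langle\eta_k,\eta_l\rangle|<\sqrt{1-\delta^2}$ for $k\ne l$.

First, we compare $P_a$ with $\sum_kP_k$. Put $u_k=\xi_k^{\otimes m}$, $v_k=\xi_k^{\otimes n}$, $A=\sum u_ku_k^*$ and $B=\sum v_kv_k^*$. The Gram matrices of $(u_k)$ and $(v_k)$ are within $\varepsilon$ of the identity. Hence $A$ and $B$ are within $\varepsilon$ of the projectors on $\mathcal Z_L(a)$ and $\mathcal Z_K(a)$, and $\|I-A\|,\|I-B\|\le1$. Therefore,
$$\Pi_{\mathcal N(a)}\preceq I-(I-A)\otimes(I-B)+2\varepsilon I\preceq\sum_k\Pi_{\mathcal N(t-z_k)}+2\varepsilon I.$$
In the last step we dropped the terms $-u_ku_k^*\otimes v_lv_l^*$ with $k\neq l$. Thus $P_a\preceq\sum P_k+2\varepsilon I$.

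Next, we estimate the interaction of different roots. Let $D_k=I-\frac md\eta_k\eta_k^*$. Since $\lambda_j\le2(n/d)^j$, we have $P_k\preceq2D_k^{\otimes d}$ on $\mathcal H$. Consequently,
$$\|P_k^{1/2}P_l^{1/2}\|\le2\|D_k^{1/2}D_l^{1/2}\|^d.$$
For unit vectors $x,y\in\mathbb C^2$,
$$4\operatorname{Re}\langle D_k^{1/2}x,D_l^{1/2}y\rangle\le\|D_k^{1/2}x+D_l^{1/2}y\|^2\le2\|D_k+D_l\|.$$
It follows that, for $k\ne l$,
$$\|D_k^{1/2}D_l^{1/2}\|\le\tfrac12\|D_k+D_l\|=1-\frac m{2d}\big(1-|\langle\eta_k,\eta_l\rangle|\big)\le1-\frac{m\delta^2}{4d}.$$
Hence $\|P_k^{1/2}P_l^{1/2}\|\le2e^{-m\delta^2/4}$.

The operator $\sum P_k$ has the same nonzero eigenvalues as the block matrix $(P_k^{1/2}P_l^{1/2})_{k,l}$. The $(2r+1)$-th eigenvalue of its block-diagonal part is $\lambda_2$, and its off-diagonal part has norm at most $2\varepsilon$. Weyl's inequality gives $\hat\lambda(a)\le\lambda_2+4\varepsilon$. □

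## 4. Speed Limit for a Single Pair of Weights

In this section the weights are arbitrary. Exterior powers of a Hermitian space carry the norm given by the Gram determinant.

### 4.1. Averaging the Gap over One Root

We recall some classical facts. Let $f$ be a polynomial map without zeros from $\mathbb C$ to a Hermitian space. Put
$$\kappa[f]=\partial_z\partial_{\bar z}\log\|f\|^2=\frac{\operatorname{dist}^2(f',\mathbb Cf)}{\|f\|^2},\qquad d\mu_f=\frac1\pi\kappa[f]\,dA,$$
where $dA$ is the Lebesgue measure. Let $M(s)$ be the mean of $\log\|f\|$ over the circle $|z-z_0|=e^s$. Green's formula gives Jensen's formula in the form
$$M(-\infty)=\log\|f(z_0)\|,\qquad M'(s)=\mu_f\{|z-z_0|\le e^s\}.\tag{6}$$
Since $M(s)=s\deg f+O(1)$ as $s\to+\infty$, for every Hermitian norm we have
$$\mu_f(\mathbb C)=\deg f.\tag{7}$$

Now fix a monic polynomial $b$ of degree $r-1$ and put $a_z(t)=b(t)(t-z)$. Write $m'=L-r$, $n'=K-r$ and $d'=m'+n'$. To remove the fixed roots, consider the surjections
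$$\pi_L:\mathbb C^L\to\mathbb C^{m'+1},\qquad\pi_K:\mathbb C^K\to\mathbb C^{n'+1},\qquad\pi_N:\mathbb C^N\to\mathbb C^{d'+1}.$$
The first two send $x$ to the functional $p\mapsto x(bp)$, and the third sends $x$ to $p\mapsto x(b^2p)$. We equip the target spaces with the quotient norms. In these spaces, define
$$u=e_{m'+1}(z),\qquad v=e_{n'+1}(z),\qquad w=e_{d'+1}(z),$$
$$g_1=\kappa[u],\qquad g_2=\kappa[v],\qquad G=\kappa[w\wedge w'],\qquad\mu=\mu_{w\wedge w'}.$$
The three densities are positive. The coordinates of $w\wedge w'$ are $(j-i)z^{i+j-1}$ for $0\le i<j\le d'$. Hence (7) gives $\mu(\mathbb C)=2(d'-1)=2(N-2r)$.

**Lemma 2.** *For every $z$,*
$$\gamma(a_z)\,G\le\frac{4g_1g_2}{g_1+g_2}\le\frac{4(n'^2g_1+m'^2g_2)}{d'^2}.\tag{8}$$
*The second inequality is an equality only if $n'g_1=m'g_2$. Moreover,*
$$\int_{\mathbb C}\gamma(a_z)\,d\mu(z)\le\gamma_r^*\,\mu(\mathbb C).\tag{9}$$

**Proof.** We have $(\pi_L\otimes\pi_K)\mathcal T(h)=\mathcal T(\pi_Nh)$. In particular, $\|\mathcal T(y)\|\le\|y\|$ for $y\in\mathbb C^{d'+1}$.

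The subspace $\mathcal Z_N(a_z^2)$ is the preimage of $\operatorname{span}(w,w')$ under $\pi_N$. The subspace $\mathcal N(a_z)$ is the preimage of $u\otimes\mathbb C^{n'+1}+\mathbb C^{m'+1}\otimes v$ under $\pi_L\otimes\pi_K$. Both maps are quotient maps of Hermitian spaces, so both distances in (4) can be computed in the target spaces.

Take $h$ with $\pi_Nh=w''$. Differentiating $\mathcal T(w)=u\otimes v$ gives
$$\mathcal T(w')=u'\otimes v+u\otimes v',\qquad\mathcal T(w'')=u''\otimes v+2u'\otimes v'+u\otimes v''.$$
The numerator in (4) is therefore $4g_1g_2\|u\|^2\|v\|^2$.

The denominator is $\operatorname{dist}^2(w'',\operatorname{span}(w,w'))$. Since $(w\wedge w')'=w\wedge w''$, it equals $G\operatorname{dist}^2(w',\mathbb Cw)$. Furthermore,
$$\operatorname{dist}^2(w',\mathbb Cw)\ge\operatorname{dist}^2\big(\mathcal T(w'),\mathbb C\,u\otimes v\big)=(g_1+g_2)\|u\|^2\|v\|^2.$$
This proves the first inequality in (8).

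The two sides of the second inequality differ by $4(n'g_1-m'g_2)^2/(d'^2(g_1+g_2))$. Finally, by (7), the integral of the right side of (8) against $dA/\pi$ is
$$\frac{4(n'^2m'+m'^2n')}{d'^2}=\frac{4m'n'}{d'}=\gamma_r^*\,\mu(\mathbb C).\qquad\square$$

**Theorem 1.** *For all matrix weights, $\Gamma_r(\mathbf L,\mathbf R)\le\gamma_r^*$. If the weights are diagonal, the same bound holds for the infimum over real signals.*

**Proof.** The first statement follows from (9). For diagonal weights, take $b=t^{r-1}$. By Lemma 1, $\gamma(a_z)$ depends only on $|z|$, so $\inf_{z\ge0}\gamma(a_z)\le\gamma_r^*$. These polynomials are limits of polynomials with distinct positive roots, and $\gamma$ is continuous. □

### 4.2. The Fastest Weights for Rank One

**Theorem 2.** *The maximum of $\Gamma_1(\mathbf L,\mathbf R)$ over all matrix weights equals*
$$\gamma_1^*=\frac{2(L-1)(K-1)}{(N-1)(N-2)}.$$
*It is attained if and only if the weights are of binomial type.*

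**Proof.** In view of Theorem 1 and Proposition 1, it remains to show that $\Gamma_1=\gamma_1^*$ forces binomial type. Here $b=1$, so no quotients are involved and $\|w\|=\|u\|\|v\|$.

The function $\gamma_1^*G$ does not exceed the left side of (8), and it has the same integral as the right side. By continuity, all these functions coincide. Hence, for some positive function $g$,
$$g_1=mg,\qquad g_2=ng,\qquad G=2(d-1)g.$$
The rest is a special case of Calabi's rigidity theorem [13], which we verify directly.

Put $\Phi=\|u\|^{2/m}$, so that $\partial_z\partial_{\bar z}\log\Phi=g$. The functions $\log(\|v\|^2/\Phi^n)$ and $\log(\|w\wedge w'\|^2/\Phi^{2d-2})$ are harmonic. Comparison of degrees shows that they are bounded, so they are constant. On the other hand, $\|w\wedge w'\|^2=\|w\|^4(g_1+g_2)$ is a constant multiple of $\Phi^{2d}g$. Thus
$$\Phi^2g=\Phi\Phi_{z\bar z}-\Phi_z\Phi_{\bar z}=c>0.\tag{10}$$

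Differentiating (10) in $z$ gives $\Phi\Phi_{zz\bar z}=\Phi_{zz}\Phi_{\bar z}$. Hence $\Phi_{zz}/\Phi$ is an entire function. With $F=\|u\|^2$, it is a linear combination of $F_{zz}/F$ and $(F_z/F)^2$, both of which tend to zero at infinity. Therefore $\Phi_{zz}=0$, and $\Phi_{\bar z\bar z}=0$ by conjugation.

It follows that $\Phi=A+Bz+\bar B\bar z+C|z|^2$. Here $A>0$, and $AC-|B|^2=c>0$ by (10). So $\Phi$ comes from a Hermitian inner product on $\mathbb C^2$. □

**Remark 2.** For diagonal weights, $\gamma(t-z)$ depends only on $|z|$. Hence Theorem 2 also solves the problem for real signals of rank one and diagonal weights. Up to scalar factors, the solutions are $\ell_i=\binom mi\tau^i$ and $\rho_j=\binom nj\tau^j$ with a common $\tau>0$.

### 4.3. Slow Signals with Restricted Roots

One might suspect that the slow signals in Theorem 1 must have strongly damped or nearly coincident roots. We show that neither is necessary, by locating the mass of $\mu$.

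Given $z_1,\dots,z_r$, form the nodes $(y_1,\dots,y_{2r})=(z_1,z_1,\dots,z_r,z_r)$. Let $x^{(j)}\in\mathbb C^N$ be the divided-difference functional $p\mapsto p[y_1,\dots,y_j]$. Its $s$-th coordinate is the sum of the $\binom s{j-1}$ monomials of degree $s-j+1$ in $y_1,\dots,y_j$. Define the polynomial map
$$\Lambda(z_1,\dots,z_r)=x^{(1)}\wedge\dots\wedge x^{(2r)}.$$
Suppose that $z_1,\dots,z_{r-1}$ are the roots of $b$ and $z_r=z$. Then the first $2r-2$ functionals form a basis of $\ker\pi_N$, and $\pi_N$ maps the last two to $w$ and $w'$. Hence
$$\|\Lambda(z_1,\dots,z_{r-1},z)\|=c_b\|w\wedge w'\|,\tag{11}$$
where $c_b>0$ does not depend on $z$. We can therefore estimate $\mu$ by applying (6) to $\Lambda$.

**Proposition 4.** *Let $b$ have all its roots on the unit circle, let $A>1$, and put $B=r\log(N^{2r+1}\operatorname{cond}\mathbf W)$. Then there is $z$ such that*
$$\big|\log|z|\big|\le\frac{AB}{N-2r},\qquad\gamma(a_z)\le\frac A{A-1}\,\gamma_r^*.$$

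**Proof.** Regard $\Lambda$ as a polynomial in $z$. By (11), its degree is $k=2(N-2r)$. The minors of $(x^{(1)},\dots,x^{(2r)})$ in the first $2r$ and the last $2r$ rows have moduli $1$ and $|z|^k$. For $|z|=1$ we have $|x^{(j)}|_2\le N^j$. Together with the maximum principle, this gives
$$1\le\frac{|\Lambda|_2}{\max(1,|z|)^k}\le N^{r(2r+1)}.$$

Thus, for $z_0=0$, the function $M(s)-k\max(s,0)$ takes its values in an interval of length $B$. Put $\beta=AB/(N-2r)$. Since $M$ is convex, $M'(-\beta)\le B/\beta$ and $k-M'(\beta)\le B/\beta$. By (6), the annulus $|\log|z||\le\beta$ carries at least the fraction $1-1/A$ of $\mu$. It remains to apply (9). □

For fixed $r$ and $\operatorname{cond}\mathbf W=e^{o(N)}$, the bound of Theorem 1 therefore persists, up to a factor $1+o(1)$, for signals whose roots tend to the unit circle.

To separate the roots without any assumption on the weights, we need a lower bound for Wronskians.

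**Lemma 3.** *For every $k$ there is $C_k$ such that, for all $N$ and all polynomials $p_1,\dots,p_k$ of degree less than $N$,*
$$\max_{|z|=1}|\operatorname{Wr}(p_1,\dots,p_k)(z)|\ge e^{-C_kN}|p_1\wedge\dots\wedge p_k|_2.$$

**Proof.** Below, $C$ denotes absolute constants. We first show that if $|p|_2=1$ and $q\perp p$, both of degree less than $N$, then
$$|pq'-p'q|_2\ge e^{-CN}|q|_2.\tag{12}$$
Write $p=c\prod(t-\zeta_j)$. Then $|c|\prod(1+|\zeta_j|)\ge|p|_2=1$. The function $s\mapsto\int_1^2\log|y-s|\,dy-\log(1+s)$ is continuous on $[0,\infty)$ and tends to zero at infinity, so it is bounded below. Averaging $\log\big(|c|\prod\big|y-|\zeta_j|\big|\big)$ over $y\in[1,2]$, we find a circle $|z|=y$ on which $|p|\ge e^{-CN}$.

Integrate $(q/p)'=(pq'-p'q)/p^2$ along this circle. For some constant $\theta$, we obtain $|q-\theta p|\le e^{CN}|pq'-p'q|_2$ on the circle. By Parseval's identity and $y\ge1$, the same bound holds for $|q-\theta p|_2$. Since $|q-\theta p|_2\ge|q|_2$, this proves (12).

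We now use induction on $k$. The case $k=1$ follows from Parseval's identity. For $k\ge2$, both sides scale in the same way under a change of basis, so we may assume that the $p_j$ are orthonormal.

Put $q_j=p_1p_j'-p_1'p_j$. These polynomials have degree less than $2N$, and (12) gives $|q_2\wedge\dots\wedge q_k|_2\ge e^{-C(k-1)N}$. Since $q_j=p_1^2(p_j/p_1)'$,
$$\operatorname{Wr}(q_2,\dots,q_k)=p_1^{k-2}\operatorname{Wr}(p_1,\dots,p_k).$$
The induction hypothesis and the bound $|p_1|\le\sqrt N$ on the unit circle finish the proof. □

**Theorem 3.** *For every $r$ there are $C,\delta_0>0$ such that, for $N\ge4r$, $0<\delta\le\delta_0$ and all matrix weights,*
$$\Gamma_{r,\delta}(\mathbf L,\mathbf R)\le\Big(1+\frac C{\log(1/\delta)}\Big)\gamma_r^*.$$

**Proof.** The constants $C',C''$ below depend only on $r$. Diagonalizing $\mathbf W$, write
$$\|x\|^2=\sum_{i=1}^N\omega_i|x(p_i)|^2,$$
where $\omega_1\ge\dots\ge\omega_N>0$ and the $p_i$ have orthonormal coefficient vectors. Put $\Omega=(\omega_1\cdots\omega_{2r})^{1/2}$. The Cauchy–Binet formula gives
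$$\Omega\,\big|\det\big(x^{(j)}(p_i)\big)_{i,j\le2r}\big|\le\|\Lambda\|\le\Omega\,|\Lambda|_2.$$

If all $|z_k|\le2$, the $s$-th coordinate of $x^{(j)}$ has modulus at most $3^s$. Hence
$$\|\Lambda(z_1,\dots,z_r)\|\le\Omega\,3^{2rN}.\tag{13}$$
If all nodes equal $z_0$, then $x^{(j)}(p)=p^{(j-1)}(z_0)/(j-1)!$. By Lemma 3, we can choose $z_0$ with $|z_0|=1$ such that $\|\Lambda(z_0,\dots,z_0)\|\ge\Omega e^{-C'N}$.

Assume $8r\delta<1$. By the maximum principle in the variable $\tau$, there is $\tau$ with $|\tau|=8\delta$ such that
$$\|\Lambda(z_0+\tau,\dots,z_0+(r-1)\tau,z_0)\|\ge\Omega e^{-C'N}.\tag{14}$$
Let $b$ have the roots $z_0+j\tau$, $1\le j<r$, and let $D=\{|z-z_0|\le8r\delta\}$. From (6), (11), (13) and (14),
$$\mu(D)\log\frac1{8r\delta}\le M(0)-M(-\infty)\le C''N\le C''\mu(\mathbb C).$$

If $|\zeta|\le2$ and $|z-\zeta|\ge8\delta$, the chordal distance between $z$ and $\zeta$ is at least $8\delta/(5+8\sqrt5\,\delta)>\delta$. Hence the roots of $a_z$ are $\delta$-separated for every $z\notin D$. Restricting the integral (9) to the complement of $D$ gives
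$$\Gamma_{r,\delta}\Big(1-\frac{C''}{\log(1/(8r\delta))}\Big)\le\gamma_r^*.$$
The statement follows for sufficiently small $\delta_0$. □

**Corollary 1.** *Let $r$ be fixed, and let $N\to\infty$ and $\delta\to0$ in such a way that $\delta^2L/\log(2N/L)\to\infty$. Then*
$$\sup_{\mathbf L,\mathbf R}\Gamma_{r,\delta}(\mathbf L,\mathbf R)=(1+o(1))\,\frac{2LK}{N^2},$$
*and the binomial weights (5) attain this value asymptotically.*

**Proof.** The assumptions imply $L\to\infty$, so both $\gamma_1^*$ and $\gamma_r^*$ are equivalent to $2LK/N^2\ge L/N$. They also imply $e^{-m\delta^2/4}=o(L/N)$. It remains to combine Theorem 3 and Proposition 3. □

### 4.4. Signals of the Largest Rank

For the largest rank allowed by a square trajectory matrix, the bound (3) is trivial. A different averaging shows that the binomial weights are then optimal within a factor of two, without any separation.

**Proposition 5.** *Let $L=K=r+1$. Then $\Gamma_r\le2N/L^2$ for all matrix weights, and $\Gamma_r\ge N/L^2$ for the weights (5).*

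**Proof.** Let $\|\cdot\|_{\mathbf L*}$, $\|\cdot\|_{\mathbf R*}$ and $\|\cdot\|_{\mathbf W*}$ be the dual norms on polynomials. Both subspaces in (4) are now hyperplanes, so
$$\gamma(a)=\frac{\|a^2\|_{\mathbf W*}^2}{\|a\|_{\mathbf L*}^2\|a\|_{\mathbf R*}^2}.$$

Choose a basis $p_1,\dots,p_L$ that is orthogonal for the first two dual norms. Scale it so that $\|p_i\|_{\mathbf L*}^2=\nu_i$ and $\|p_i\|_{\mathbf R*}^2=1/\nu_i$. For every series $h$, symmetry in $i$ and $j$ gives
$$\|h\|^2=\sum_{i,j}\frac{\nu_j}{\nu_i}|h(p_ip_j)|^2\ge\sum_{i,j}|h(p_ip_j)|^2.$$
Let $a=\sum\zeta_ip_i$, where the $\zeta_i$ are independent and uniform on the unit circle. Then $\mathsf E|h(a^2)|^2\le2\|h\|^2$. Summing over an orthonormal basis of series, we get $\mathsf E\|a^2\|_{\mathbf W*}^2\le2N$. The denominator of $\gamma(a)$ equals $(\sum\nu_i)(\sum\nu_i^{-1})\ge L^2$. This proves the first bound.

For the weights (5), $\mathbf W=\operatorname{diag}\binom ds$. The squared dual binomial norm in degree $k$ is $(k+1)\int|p|^2(1+|z|^2)^{-k}d\sigma$, where $d\sigma=\pi^{-1}(1+|z|^2)^{-2}dA$ is a probability measure. The second bound is the Cauchy–Schwarz inequality for the function $|a|^2(1+|z|^2)^{-m}$. □

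## 5. Mixed Cadzow Iterations

Theorem 1 says that every pair of weights is slow for some signal. Different pairs, however, can be slow for different signals. Consider pairs $(\mathbf L_\nu,\mathbf R_\nu)$, $\nu=0,\dots,r$, with linearized steps $P_{a,\nu}$. One cycle of the linearized mixed iterations is
$$Q_a=P_{a,r}^{T_0}\cdots P_{a,1}^{T_0}P_{a,0}^{T_0}.\tag{15}$$
It consists of $T=(r+1)T_0$ iterations. For $r=1$, this is the two-stage scheme of [4].

**Theorem 4.** *Let $L>2r$ and $0<\varepsilon<1$. There exist $r+1$ pairs of positive diagonal weights, depending only on $L,K,r,\varepsilon$, such that for all sufficiently large $T_0$,*
$$\operatorname{dist}_2\big(Q_ax,\mathcal Z_N(a^2)\big)\le\varepsilon^T\operatorname{dist}_2\big(x,\mathcal Z_N(a^2)\big)$$
*simultaneously for all signals of rank $r$ and all $x\in\mathbb C^N$. Here $\operatorname{dist}_2$ is the unweighted Euclidean distance.*

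**Proof.** Put $\varepsilon_1=\varepsilon^{r+1}/2$. We first construct one pair that is fast whenever the roots avoid an annulus.

Since $2r\le m\le n$, there is a monotone lattice path with unit steps from $(0,0)$ to $(m,n)$ that passes through all points $(p,p)$ and $(m-p,n-p)$, $0\le p\le r$. Number its steps $1,\dots,d$. Let $\alpha_1<\dots<\alpha_m$ be the numbers of the steps that increase the first coordinate, and let $\beta_1<\dots<\beta_n$ be the numbers of the others. For $0<\tau<\varepsilon_1/m$, put
$$\ell_i=\tau^{\alpha_1+\dots+\alpha_i},\qquad\rho_j=\tau^{\beta_1+\dots+\beta_j}.$$

On the antidiagonal $i+j=s$, the exponent of $\ell_i\rho_j$ is a sum of $s$ distinct positive integers. It equals $1+\dots+s$ at the point of the path and is larger at the other points, of which there are at most $m$. If $p+q=r$ and $2p\le s\le d-2q$, the point of the path lies between $(p,p)$ and $(m-q,n-q)$. By item 2 of Lemma 1,
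$$\hat\lambda(t^p)\le m\tau<\varepsilon_1,\qquad p=0,\dots,r.$$

If $p$ roots tend to zero and the other $r-p$ tend to infinity, then a scalar multiple of $a$ tends to $t^p$. By continuity, there is $A>1$ such that $\hat\lambda(a)\le\varepsilon_1$ whenever no root lies in the annulus $A^{-1}\le|z|\le A$.

Now define
$$\mathbf L_\nu=\operatorname{diag}(\ell_iA^{6\nu i}),\qquad\mathbf R_\nu=\operatorname{diag}(\rho_jA^{6\nu j}),\qquad\nu=0,\dots,r.$$
By item 1 of Lemma 1, the factor $\hat\lambda_\nu(a)$ of the $\nu$-th pair is at most $\varepsilon_1$ unless some root satisfies $A^{-3\nu-1}\le|z|\le A^{-3\nu+1}$. These $r+1$ annuli are disjoint, and there are only $r$ roots. Hence $\prod_\nu\hat\lambda_\nu(a)\le\varepsilon_1$ for every signal.

In its own norm, $P_{a,\nu}^{T_0}$ multiplies the distance to $\mathcal Z_N(a^2)$ by at most $\hat\lambda_\nu(a)^{T_0}$. Passing to the Euclidean distance costs the factor $c_\nu=(\operatorname{cond}\mathbf W_\nu)^{1/2}$, which does not depend on $a$ or $T_0$. So $Q_a$ multiplies the Euclidean distance by at most $\varepsilon_1^{T_0}\prod_\nu c_\nu$. This does not exceed $\varepsilon^T$ once $2^{T_0}\ge\prod_\nu c_\nu$. □

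For a single pair of weights, such an estimate fails for every $\varepsilon<1-\gamma_r^*$ and every $T$. To see this, take a slow signal from Theorem 1 and let $x$ be an eigenvector for $\hat\lambda(a)$.

## 6. Discussions

The results concern the local convergence rate and not the accuracy of the estimate. The binomial weights emphasize the middle of the series. In the scheme of [4], they are therefore candidates for the second stage, and their effect on the final error has not been studied here.

The weights of Theorem 4 are extremely ill-conditioned, and the blocks in (15) may be very long. That theorem shows that mixing can achieve what no single norm can, but it is not proposed as a practical algorithm.

The class of signals matters. If the roots are known to lie in a fixed disc and $L>2r$, a single rescaled pair from the proof of Theorem 4 is arbitrarily fast on that class. Proposition 4 shows that, for fixed rank and a disc $|z|\le c$ with $c>1$, this requires a condition number exponential in $N$.

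Three questions remain open.

1. The optimal value of $\Gamma_r$ for fixed $r\ge2$ is unknown when the roots may merge. For the weights (5), Lemma 1 gives $\gamma(t^r)\le\binom mr\binom nr/\binom d{2r}$. This bound tends to $3/8$ for $r=2$ and $L/N\to1/2$, so these weights need separation to reach the gap $1/2$.
2. We do not know whether $r+1$ pairs are necessary in Theorem 4 when $r\ge2$.
3. For real signals, Theorems 1 and 2 have been established only for diagonal weights. The case of non-diagonal weights is open, as is a real version of Theorem 3.

## 7. Conclusions

The choice of the fastest signal-independent weights for the linearized Cadzow iterations was studied. Averaging over one root gave a bound on the worst-case gap over complex signals that holds for all matrix weights (Theorem 1). For rank one, the bound is attained exactly by the weights of binomial type (Theorem 2). For fixed rank and roots separated as in Corollary 1, the binomial weights are asymptotically optimal, and the optimal gap is asymptotically $2LK/N^2$. Finally, for $L>2r$, mixing $r+1$ pairs of weights in long blocks was shown to overcome the bound (Theorem 4).
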